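# Adaptation to One Rough Stimulus Distribution Identifies Broad Classes of Optimized Neural Codes in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient coding theories explain a neural code by an objective and a constraint. Rast and Drugowitsch showed how to infer both for one-dimensional stimuli, using a closed-loop sequence of stimulus distributions that must reach a fixed point. Here we replace this sequence by one explicit, nowhere differentiable density, and allow stimuli of any dimension. Suppose that a continuously differentiable code is stationary for this density and that its Fisher information is known exactly. We prove that the objective and the multiplier-weighted constraint are then determined, up to offsets and a common scale, in three settings: (a) among objectives that depend on the Fisher determinant, which is no restriction in one dimension; (b) among rotation-invariant objectives; and (c) among all smooth objectives, when the true one is a weighted mean squared error bound or a generic analytic function. Settings (b) and (c) require a strict second-order optimality condition. The objective is determined on the Fisher matrices that the code uses, and everywhere if the candidates are analytic. No continuously differentiable density bounded away from zero and infinity gives the same guarantee.

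## 1 Introduction

Sensory neurons match their sensitivity to the statistics of their inputs, and readjust when those statistics change [1, 2]. A common model of this behavior maximizes a function of the Fisher information under a resource constraint [3]. For multidimensional stimuli, this forward problem has been studied for particular objectives, such as mutual information and squared error [4, 5]. The inverse problem is to learn from an observed code what it optimizes. One approach evaluates proposed objectives statistically [6].

The closest earlier result is that of Rast and Drugowitsch [7], who treated the objective and the constraint as unknown functions. For one-dimensional stimuli, they showed that adaptation has a fixed point that depends only on the constraint. Once the constraint is known, another distribution reveals the objective. They proposed to find the fixed point by a closed-loop iteration, without proving that it converges, and named the single stimulus dimension as a main limitation. We know of no later result that removes either restriction.

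In this work we remove both, for continuously differentiable codes and the three classes of objectives in Theorem 1. We add small ripples at all scales to the stimulus density. The response to very fine ripples depends on the objective alone, and the rest of the code then reveals the constraint.

Using roughness to obtain uniqueness is an established idea. It appears in rough path theory [8], and Boullé et al. [9] use rough inputs to identify coefficients of differential equations from one solution. General criteria for such identification are given in [10]. We also borrow the acoustic tensor from nonlinear elasticity [11]. The difficulty specific to our problem is that ripples reveal only a quotient of first and second derivatives of the objective, which different objectives can share. Our main step shows that second-order optimality removes this ambiguity among rotation-invariant objectives.

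## 2 Results

Let the stimulus $s$ have density $p$ on $S$, which is either a bounded connected open subset of $\mathbb R^d$ or the torus $(\mathbb R/2\pi\mathbb Z)^d$. Neural activity follows an encoding model $p(\boldsymbol r\mid\theta(s))$.

### 2.1 Approach

The activity parameter lies in a smooth $d$-dimensional manifold $\mathcal N$ with smooth, positive definite Fisher metric $G$. A *code* is a $C^1$ diffeomorphism $\theta:S\to\mathcal N$. Its Fisher information is
$$I(s)=D\theta(s)^TG(\theta(s))D\theta(s).$$
An *objective* is a smooth function $f$ on the cone of positive definite matrices whose gradient $Df$ is positive definite, so that more information is better. A *constraint* is a $C^1$ function $C$ on $\mathcal N$. The efficient coding problem is
$$\max_\theta\ \mathbb E_p[f(I(s))]\quad\text{s.t.}\quad \mathbb E_p[C(\theta(s))]\le M. \tag{1}$$
For $d=1$ this is the problem of [7], whose flat-Fisher coordinate gives $G=1$.

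Let $U=\lambda C$, where $\lambda$ is the Lagrange multiplier, or $U=\sum_j\lambda_jC_j$ for several constraints. In local coordinates put $W_f(y,F)=f(F^TG(y)F)$. A code is *stationary* for $(f,U)$ if it is a weak solution of
$$\operatorname{div}\big(p\,\partial_FW_f(\theta,D\theta)\big)=p\,\big(\partial_yW_f(\theta,D\theta)-\nabla U(\theta)\big). \tag{2}$$
Local maximizers of (1) with finite value are stationary. Equation (2) is unchanged by adding constants to $f$ and $U$ or by scaling them together, so identification can only hold up to these operations.

To express second-order optimality, fix $I=F^TF$ and write $b\odot n=(bn^T+nb^T)/2$. For any smooth $g$, define $\sigma_g$, $\mathbb D_g$ and a symmetric matrix $A_g(n)$ by
$$\begin{gathered}\sigma_g=2F\,Dg(I)F^T,\qquad \mathbb D_g[X,Y]=4D^2g(I)[F^TXF,F^TYF],\\ b\cdot A_g(n)b=(n\cdot\sigma_gn)|b|^2+\mathbb D_g[b\odot n,b\odot n].\end{gathered} \tag{3}$$
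Replacing $F$ by $(\mathrm{Id}+bn^T)F$ changes $g(F^TF)$ by $b\cdot\sigma_gn+\frac12b\cdot A_g(n)b+O(|b|^3)$. A different choice of $F$ only changes the orthonormal basis.

We call $f$ *regular along the code* if $A_f(n)$ is negative definite for all $n\ne0$ at every $I(s)$. This is the strict Legendre–Hadamard condition. For $d=1$ it says that the objective has negative second derivative in $\sqrt I$, which is the second-order condition of [7].

### 2.2 A stimulus distribution with ripples at all scales

Choose nonzero $\xi_k\in\mathbb Z^d$ such that $|\xi_{k+1}|\ge2|\xi_k|$ and every unit vector is a subsequential limit of $\xi_k/|\xi_k|$. For example, list the nonzero integer vectors and multiply each by a sufficiently large integer. Fix $0<\alpha<1$, $\varepsilon>0$, and a density $p_0$ whose logarithm is bounded and $C^1$. Our stimulus density is
$$p(s)\propto p_0(s)\exp\Big(\varepsilon\sum_{k\ge1}|\xi_k|^{-\alpha}\cos(\xi_k\cdot s)\Big). \tag{4}$$
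The sum is a function of Weierstrass type [12]. The density is locally $\alpha$-Hölder, is nowhere differentiable, and tends uniformly to $p_0$ as $\varepsilon\to0$. It does not depend on $f$, $C$ or $G$.

### 2.3 Fine ripples isolate the objective function

Suppose that $f$ is regular along the code. In Sec. S2 we show that a fine ripple in stimulus direction $m$ produces a ripple in $I$ proportional to $F^T(a(n)\odot n)F$, where
$$n=F^{-T}m,\qquad a(n)=-A_f(n)^{-1}\sigma_fn. \tag{5}$$
The constraint does not appear. Any other objective $g$ that explains the same code must satisfy $A_g(n)a(n)+\sigma_gn=0$. After clearing denominators, this reads
$$A_g(n)\operatorname{adj}(A_f(n))\,\sigma_fn=\det(A_f(n))\,\sigma_gn\qquad\text{for all }n. \tag{6}$$
Comparing coefficients in $n$ gives a finite linear system for $(\sigma_g,\mathbb D_g)$, which $(\sigma_f,\mathbb D_f)$ solves. For any $f$, regular or not, we say that $f$ is *nondegenerate at $I$* if the solution space of (6) is one-dimensional.

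The response (5) alone does not determine the objective. For $d\ge2$, both $\operatorname{tr}I$ and $\operatorname{tr}I+\det I$ give $a(n)=-FF^Tn/|F^Tn|^2$ at every $I$. Neither of them is regular.

### 2.4 One distribution identifies both objective and constraint

**Theorem 1.** *Let $d\ge1$ and let $p$ be the density (4). Let $\theta$ and $\tilde\theta$ be codes, possibly into different manifolds, that are stationary for $(f,U)$ and $(\tilde f,\tilde U)$ respectively and have the same Fisher information $I(s)$. Assume one of the following.*

*(a) Both objectives depend only on $\det I$. Here they need only be $C^2$.*

*(b) Both objectives are rotation-invariant, meaning that they depend only on the eigenvalues of $I$, and $f$ is regular along the code.*

*(c) The objective $f$ is real-analytic, nondegenerate at some matrix, and regular along the code. The objective $\tilde f$ is arbitrary.*

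*Then there is $\kappa>0$ such that*
$$\tilde f-\kappa f\ \text{ is constant on }I(S),\qquad \tilde U\circ\tilde\theta-\kappa\,U\circ\theta\ \text{ is constant on }S.$$
*In case (a), the values of $\det I(s)$ fill an interval of positive length. In cases (b) and (c), all derivatives of $\tilde f-\kappa f$ vanish on $I(S)$. In every case, if both objectives are analytic, then $\tilde f-\kappa f$ is constant on the whole cone.*

For $d=1$, case (a) always applies, so one experiment replaces the closed loop of [7]. Case (c) covers objectives with no symmetry, and its algebraic condition is mild.

**Proposition 2.** *For every $d$ and every positive definite $B$, the weighted mean squared error objective $f(I)=-\frac12\operatorname{tr}(BI^{-1})$ is nondegenerate at some matrix. At any fixed matrix, the degenerate pairs $(Df,D^2f)$ form a proper algebraic subset of all pairs, and so have measure zero.*

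Rast and Drugowitsch test for information maximization by comparing several stimulus distributions. This can also be done with one.

**Corollary 3.** *Let a code be stationary under (4). Suppose that $f$ depends only on $\det I$, or is rotation-invariant and regular along the code. Then the flat-Fisher density $q=p/\sqrt{\det I}$ is $C^1$ if and only if $f$ agrees on $I(S)$ with an affine function of $\log\det I$.*

### 2.5 Smooth distributions are not enough

The next result runs the fixed-point argument of [7] backwards, in any dimension. The device of choosing a cost that makes a given distribution optimal also appears in [13].

**Proposition 4.** *Let $\log p$ be bounded and $C^1$. Take $\mathcal N=S$, $G=\mathrm{Id}$, $C=\sup\log p-\log p$ and $M=\mathbb E_p[C(s)]$. The identity code is a global maximizer of (1) for every objective*
$$f_\gamma(I)=-\operatorname{tr}(I^{-\gamma})/(2\gamma),\qquad\gamma>0.$$
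*These objectives are analytic, rotation-invariant and regular along this code, and no two are affinely related. Hence Theorem 1 fails for every such $p$.*

### 2.6 Stable codes persist under small ripples

Theorem 1 assumes that a $C^1$ code exists for the rough density. For periodic stimuli and small ripples, this follows from stability under the smooth density $p_0$.

**Proposition 5.** *Let $S$ be the torus, let $p_0$ and $C$ be smooth, and let $C$ be nonconstant. Suppose that a smooth code is stationary under $p_0$ with multiplier $\lambda_0>0$ and uses the full budget $M$. Suppose that the second variation $\mathcal Q$ of $\mathbb E_{p_0}[f(I)-\lambda_0C(\theta)]$ satisfies $\mathcal Q(v,v)\le-c\|v\|_{H^1}^2$ for some $c>0$. Then, for small $\varepsilon$, problem (1) with density (4) has a strict local maximizer in the $C^1$ topology, and $f$ is regular along it.*

*These hypotheses hold for the models of Proposition 4 built from any smooth $p_0$ on the torus that is not constant along any direction.*

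## 3 Discussion

Objectives and constraints act on different scales of stimulus space, which allows one distribution to separate them. Because only one adapted state is measured, the neural manifold, the objective and the constraint need not stay the same across experiments.

Several limitations remain. The theorem concerns exact Fisher information and adaptation at arbitrarily fine scales, and gives no finite-sample guarantee. It needs derivatives of $f$ and $C$, as do the optimality equations of [7]. With several constraints, it recovers only their weighted sum. We prove existence of codes under (4) only in the setting of Proposition 5. Finally, we do not know whether the nondegeneracy condition in case (c) can be dropped.

## Statement of Broader Impact

This work is theoretical. It may inform the design of sensory adaptation experiments, and we foresee no direct harmful use.

# Supplementary Material

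## S1 General approach

### S1.1 Reduction to one code

If two codes have the same Fisher information, then $\tilde\theta\circ\theta^{-1}$ is a distance-preserving bijection between connected Riemannian manifolds. Such a map is a smooth isometry [14]. Equation (2) is invariant under smooth changes of coordinates, so in Theorem 1 we may assume $\tilde\theta=\theta$.

### S1.2 Regularity of stationary codes

Let $\Phi_w(\varrho)$ be the root mean square deviation of $Dw$ from its mean on a ball $B_\varrho(z)$. We use three standard facts [15, Chs. 3 and 5]. A tensor $\mathbb A$ is *elliptic* if $\mathbb A[bn^T,bn^T]\le-c|b|^2|n|^2$ for some $c>0$.

- **Constant coefficients.** If $\mathbb A$ is constant and elliptic, then $-\int\mathbb A[Dv,Dv]\ge c\int|Dv|^2$ for $v\in H_0^1$. Solutions of $\operatorname{div}(\mathbb ADw)=0$ satisfy $\Phi_w(\tau\varrho)\le K\tau\Phi_w(\varrho)$ for $0<\tau<1$, with $K$ depending only on $d$, $c$ and $|\mathbb A|$.
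- **Campanato.** If $\Phi_w(\varrho)\le K\varrho^\alpha$, locally uniformly in $z$, then $Dw$ is locally $C^\alpha$.
- **Schauder.** For a linear divergence-form system with smooth coefficients and elliptic leading part, $H^1$ solutions with right-hand side $\operatorname{div}E+h$, where $E,h\in C^\alpha$, are locally $C^{1,\alpha}$.

Put $\omega_k=|\xi_k|$. The density (4) is locally $C^\alpha$, since $\sum_k\omega_k^{-\alpha}\min(2,\omega_k\varrho)=O(\varrho^\alpha)$.

**Lemma 6.** *If $\theta$ is stationary under (4) and $f$ is regular along it, then $D\theta$ is locally $C^\alpha$.*

*Proof.* Work near a given point, and write (2) as $\operatorname{div}\mathcal P(s,D\theta)=h$. Here $h$ is bounded, and $\mathcal P(s,F)=p(s)\partial_FW_f(\theta(s),F)$ is $C^\alpha$ in $s$ and smooth in $F$. On a small ball $B_\varrho(z)$, let $\bar F$ be the mean of $D\theta$. The tensors $\mathbb A=\partial_F\mathcal P(z,\bar F)$ are uniformly elliptic, and
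$$\mathcal P(s,D\theta)=\mathcal P(z,\bar F)+\mathbb A(D\theta-\bar F)+E,\qquad |E|\le K\varrho^\alpha+\eta(\varrho)|D\theta-\bar F|.$$
By continuity of $D\theta$, $\eta(\varrho)\to0$ uniformly in $z$.

Let $w$ solve $\operatorname{div}(\mathbb ADw)=0$ with $w-\theta\in H_0^1(B_\varrho)$. Test the difference of the two equations with $\theta-w$ and use Poincaré's inequality. This bounds the root mean square of $D(\theta-w)$ by $K(\varrho^\alpha+\eta\Phi_\theta(\varrho))$. Therefore
$$\Phi_\theta(\tau\varrho)\le K(\tau+\tau^{-d/2}\eta)\Phi_\theta(\varrho)+K\tau^{-d/2}\varrho^\alpha.$$
Choose $\tau$, and then an upper bound on $\varrho$, so that the first coefficient is at most $\tau^\alpha/2$. Iteration gives $\Phi_\theta(\varrho)=O(\varrho^\alpha)$, and Campanato's criterion applies. ∎

## S2 The response to fine ripples

### S2.1 Measuring one ripple

Fix $s_0\in S$, an exponent $\max(\alpha,\frac12)<\nu<1$, and $\chi\in C_c^\infty(\mathbb R^d)$ with integral one. Put $\varrho_k=\omega_k^{-\nu}$, $m_k=\xi_k/\omega_k$ and $\chi_k(s)=\varrho_k^{-d}\chi((s-s_0)/\varrho_k)$. Define
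$$T_ku=2\varepsilon^{-1}\omega_k^\alpha\int u(s)\chi_k(s)e^{-i\xi_k\cdot s}\,ds.$$
The following hold as $k\to\infty$.

**(T1)** *If $u(s)-u(s_0)=O(|s-s_0|^\beta)$ with $\beta=\min(1,2\alpha)$, then $T_ku\to0$.* The constant $u(s_0)$ contributes $o(1)$, because $\hat\chi$ decays rapidly and $\varrho_k\omega_k=\omega_k^{1-\nu}$. The remainder contributes $O(\omega_k^{\alpha-\nu\beta})=o(1)$.

**(T2)** *$T_k\log p\to1$.* Write the cosines in (4) as sums of exponentials. The frequency $\xi_k$ contributes exactly 1. All other frequencies are at distance at least $\omega_k/2$ from $\xi_k$ and have summable amplitudes, so they contribute $o(1)$. The term $\log p_0$ is covered by (T1). In particular, (T1) and (T2) show that $p$ is nowhere differentiable.

**(T3)** *If $u$ is $C^\alpha$ and $H$ is smooth, then $T_kH(u)=DH(u(s_0))T_ku+o(1)$.* Apply (T1) to the constant term and the Taylor remainder.

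**(T4)** *If a $C^\alpha$ vector field $V$ has bounded weak divergence, then $(T_kV)\cdot m_k\to0$.* Testing $\operatorname{div}(V-V(s_0))$ against $\chi_ke^{-i\xi_k\cdot s}$ gives
$$\omega_k\Big|\int(V-V(s_0))\cdot m_k\,\chi_ke^{-i\xi_k\cdot s}\,ds\Big|\le K(1+\varrho_k^{\alpha-1}).$$
Multiply by $\omega_k^{\alpha-1}$, and use $\varrho_k\omega_k\to\infty$ and (T1).

### S2.2 Identities along the code can be differentiated

**Lemma 7.** *Let $\theta$ be stationary for $(f,U)$ under (4), with $f$ regular along it. At each $I(s_0)$ the following hold.*

*(i) If $\theta$ is also stationary for $(g,\tilde U)$, then $A_g(n)a(n)+\sigma_gn=0$ for all $n\ne0$.*

*(ii) A symmetric matrix $\Sigma$ with $a(n)\cdot\Sigma n=0$ for all $n\ne0$ is zero.*

*(iii) If $H$ is smooth near $I(s_0)$ and $H(I(s))=0$ for $s$ near $s_0$, then all derivatives of $H$ vanish at $I(s_0)$.*

*Proof.* Choose coordinates with $G(\theta(s_0))=\mathrm{Id}$, and put $F=D\theta(s_0)$ and $n_k=F^{-T}m_k$. By Lemma 6, $D\theta$ is $C^\alpha$ near $s_0$.

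The fields $(\partial_j\theta^i)e_l-(\partial_l\theta^i)e_j$ are divergence-free. Apply (T4), multiply by the $l$th component of $m_k$, and sum over $l$. This gives
$$T_kD\theta=b_km_k^T+o(1),\qquad b_k=(T_kD\theta)m_k.$$
By (2), the rows of $p\,\partial_FW_g(\theta,D\theta)$ have bounded divergence near $s_0$. They are smooth functions of $(\log p,\theta,D\theta)$. Hence (T1)–(T4) give
$$\sigma_gn_k+A_g(n_k)b_k=o(1). \tag{7}$$
Take a subsequence along which $m_k$ tends to a given unit vector $m$, and put $n=F^{-T}m$. Equation (7) with $g=f$ shows that $b_k\to a(n)$, because $A_f(n)$ is invertible. Equation (7) for general $g$, together with homogeneity in $n$, proves (i).

For (ii), note that $\sigma_f$ is positive definite, so $\sigma_f^{-1}\Sigma$ is diagonalizable over $\mathbb R$. If $\Sigma n=\mu\sigma_fn$ with $n\neq0$, then
$$0=a(n)\cdot\Sigma n=-\mu\,(\sigma_fn)\cdot A_f(n)^{-1}\sigma_fn.$$
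Regularity forces $\mu=0$. Thus $\Sigma=0$.

For (iii), (T1) and (T3) give $T_kI\to2F^T(a(n)\odot n)F$ along the same subsequence. Therefore $0=T_kH(I)\to a(n)\cdot\sigma_Hn$, and (ii) gives $DH(I(s_0))=0$. The same holds at all points near $s_0$. We can therefore apply the argument to each entry of $DH$ and continue by induction. ∎

By (iii), if $H$ is analytic on the cone and not identically zero, then
$$\{s:H(I(s))\ne0\}\ \text{ is dense in }S. \tag{8}$$

## S3 Identification of objective and constraint

### S3.1 Determinant objectives: case (a)

Write $J=\sqrt{\det I}$, $f=\varphi(J)$ and $\tilde f=\tilde\varphi(J)$. Both $\varphi'$ and $\tilde\varphi'$ are positive. Choose local coordinates $y$ on $\mathcal N$ with $\det G=1$ and $J=\det D\theta$. A variation $\zeta(\theta(s))$ of the code changes $J$ by $J\operatorname{div}\zeta$ to first order. Since $dy=J\,ds$, stationarity is equivalent to
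$$\nabla_y\big(p\,\varphi'(J)\big)=-q\,\nabla_yU,\qquad q=p/J. \tag{9}$$
The right-hand side is continuous, so $p\varphi'(J)$ is $C^1$ in $y$ and hence in $s$. As $p$ is nowhere differentiable, $J$ is $C^1$ on no open set. In particular, the interval $J(S)$ has positive length.

Likewise $p\tilde\varphi'(J)$ is $C^1$. Thus $K(J(s))$ is $C^1$, where $K=\tilde\varphi'/\varphi'$. If $K'(J(s_0))\ne0$, the inverse function theorem would make $J$ a $C^1$ function near $s_0$. So $K$ equals a constant $\kappa>0$ on $J(S)$, and $\tilde\varphi-\kappa\varphi$ is constant there. Equation (9) then gives $\nabla(\tilde U-\kappa U)=0$. Analytic continuation gives the last claim. ∎

### S3.2 Parallel gradients suffice

In cases (b) and (c), it is enough to prove that
$$\sigma_{\tilde f}\text{ is a multiple of }\sigma_f\text{ at }I(s),\text{ for a dense set of }s. \tag{10}$$
Indeed, let $K=\operatorname{tr}D\tilde f/\operatorname{tr}Df>0$. By (10) and continuity, $D\tilde f-K\,Df$ vanishes along the code. Lemma 7(iii) lets us differentiate this identity:
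$$D^2\tilde f[X,Y]=K\,D^2f[X,Y]+DK[X]\,Df[Y].$$
Substituting into Lemma 7(i) gives
$$0=A_{\tilde f}(n)a(n)+\sigma_{\tilde f}n=(a(n)\cdot\sigma_Kn)\,\sigma_fn.$$
By Lemma 7(ii), $DK=0$ along the code.

Any smooth $H$ with $DH=0$ along the code is constant along it. To see this, note that all derivatives of $H$ vanish there, by Lemma 7(iii). Hence $H(I(s))-H(I(s_0))=O(|s-s_0|^{N\alpha})$ for every $N$. Thus $H\circ I$ has zero derivative on the connected set $S$.

Taking $H=K$ gives a constant $\kappa>0$. Taking $H=\tilde f-\kappa f$ then gives all the claims about the objectives. Finally, (2) is linear in $(f,U)$ and involves $f$ only through $Df(I(s))$. Subtracting the two equations gives $\nabla(\tilde U-\kappa U)=0$.

### S3.3 Rotation-invariant objectives: case (b)

Statement (10) is trivial for $d=1$, so let $d\ge2$. By (8), applied to the discriminant, the eigenvalues $\ell_i$ of $I(s)$ are distinct on a dense open set. Near such a matrix, regard a rotation-invariant $g$ as a function of $x_i=\frac12\log\ell_i$, with partial derivatives $g_i$ and $g_{ij}$. Choose $F$ with $FF^T=\operatorname{diag}(\ell_i)$.

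Under $F\mapsto(\mathrm{Id}+Z)F$, second-order eigenvalue perturbation changes $x_i$ by
$$Z_{ii}-\tfrac12Z_{ii}^2+\tfrac12\sum_{j\ne i}\frac{\ell_jZ_{ij}^2+2\ell_jZ_{ij}Z_{ji}+\ell_iZ_{ji}^2}{\ell_i-\ell_j}+O(|Z|^3). \tag{11}$$
In particular, $\sigma_g=\operatorname{diag}(g_i)$.

Suppose that $\sigma_{\tilde f}$ is not a multiple of $\sigma_f$ at a point $s_0$ of this dense set. Label two eigenvalues so that $\ell_1>\ell_2$ and $(f_1,f_2)$, $(\tilde f_1,\tilde f_2)$ are linearly independent. This persists near $s_0$. Let $g$ range over the linear combinations of $f$ and $\tilde f$. At each nearby point, $(g_1,g_2)$ then ranges over $\mathbb R^2$. We derive a contradiction.

**Step 1: the response in a principal plane.** Put
$$t=\frac{\ell_1}{\ell_1-\ell_2}>1,\qquad\delta=g_1-g_2,\qquad\beta=g_{12}+t\delta-g_1.$$
For $n=(n_1,n_2,0,\dots,0)$, formula (11) with $Z=bn^T$ shows that $A_g(n)$ is block diagonal, with leading block
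$$\begin{pmatrix}(g_{11}-g_1)n_1^2+(t-1)\delta n_2^2&\beta n_1n_2\\ \beta n_1n_2&t\delta n_1^2+(g_{22}-g_2)n_2^2\end{pmatrix}.$$
Write $z_i=n_i^2$ and $a(n)=(n_1X,n_2Y,0,\dots,0)$. Lemma 7(i) becomes
$$\big[(g_{11}-g_1)z_1+(t-1)\delta z_2\big]X+\beta z_2Y+g_1=0, \tag{12}$$
$$\beta z_1X+\big[t\delta z_1+(g_{22}-g_2)z_2\big]Y+g_2=0. \tag{13}$$
For $g=f$, regularity makes the determinant of this system positive for all $z_1,z_2\ge0$ with $z\neq0$. Thus $X$ and $Y$ are continuous on this punctured quadrant, and (12)–(13) hold on all of it for every $g$. The equations for $f$ also show that $X$ and $Y$ never vanish together, that $X(1,0)>0$, and that $Y(0,1)>0$.

**Step 2: a system for the second derivatives.** At the point under consideration, choose $g$ with $g_1=0$ and $g_2\ne0$. Equation (12) at $z=(1,0)$ gives $g_{11}=0$. It then reduces to $(t-1)\delta X+\beta Y=0$, with $\delta\ne0$. Since $X(1,0)\ne0$, we have $\beta\ne0$. Hence $Y=rX$, with $r\ne0$ independent of $z$. So $X$ never vanishes and is positive, and $Y(0,1)>0$ gives $r>0$.

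Equation (12) for $f$ now shows that $-1/X=\mu_1z_1+\mu_2z_2$, with $\mu_1=(f_{11}-f_1)/f_1<0$. Return to general $g$, divide (12)–(13) by $X$, and compare coefficients:
$$\begin{aligned}g_{11}-g_1&=\mu_1g_1,&(t-1)\delta+r\beta&=\mu_2g_1,\\ \beta+rt\delta&=\mu_1g_2,&r(g_{22}-g_2)&=\mu_2g_2.\end{aligned}$$
Eliminating $\beta$ gives $(t-1-r^2t)(g_1-g_2)=\mu_2g_1-r\mu_1g_2$. As $(g_1,g_2)$ is arbitrary, $\mu_2=r\mu_1=t-1-r^2t$. Define
$$u=1-(1+r)t<0,\qquad w=t+\frac{t-1}{r}>0,\qquad h=u+w=1+\mu_1<1. \tag{14}$$
The relations above become
$$g_{11}=hg_1,\qquad g_{22}=hg_2,\qquad g_{12}=ug_1+wg_2, \tag{15}$$
and eliminating $r$ from (14) gives
$$uw=w+t(u-w). \tag{16}$$

**Step 3: the system is incompatible.** The last equation of (15), written for $f$ and $\tilde f$, is an invertible linear system for $(u,w)$. It extends $u$, $w$ and $h=u+w$ to smooth functions of $x$. Equations (15)–(16) hold along the code near $s_0$. By Lemma 7(iii), we may differentiate them in $x$ and evaluate at $s_0$.

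Substitute (15) into $\partial_2g_{11}=\partial_1g_{12}$ and $\partial_1g_{22}=\partial_2g_{12}$. Comparing coefficients of $g_1$ and $g_2$ gives
$$\partial_1w=\partial_2u=uw,\qquad\partial_2h=\partial_1u+uw.$$
Hence $\partial_2w=\partial_1u$, and the operator $\partial_1+\partial_2$ sends both $u$ and $w$ to $\partial_1u+uw$. It sends $t$ to zero. Applying it to (16) gives $(\partial_1u+uw)(h-1)=0$, so $\partial_1u=-uw$.

Now apply $\partial_1$ to (16), using $\partial_1t=2t(1-t)$:
$$uw\,(u-w-1+2t)=2t(1-t)(u-w).$$
Multiply by $u-w$. By (16), $t(u-w)=w(u-1)$ and $(1-t)(u-w)=u(1-w)$. Substituting these leaves
$$uw\,(h-1)(h-2)=0,$$
which contradicts (14). This proves (10). ∎

The root $h=2$ corresponds to the example in Sec. 2.3. Regularity excludes it through the inequality $h<1$.

### S3.4 Nondegenerate objectives: case (c)

Take $F=I^{1/2}$. The matrix of the linear system (6) is then analytic in $I$. Let $N$ be the number of unknowns. Nondegeneracy at one matrix implies that some minor of order $N-1$ is not identically zero. By (8), $f$ is nondegenerate at $I(s)$ for a dense set of $s$. Lemma 7(i) gives (10) at these points. This completes the proof of Theorem 1. ∎

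### S3.5 Proof of Corollary 3

If $q$ is $C^1$, then (9) shows that the code is also stationary for $\tilde f=\log J$ and $\tilde U=-\log q$. Theorem 1(a) or (b) gives the conclusion.

Conversely, suppose that $f=\kappa\log J+c$ on $I(S)$. The two sides then have equal gradients along the code. In the determinant case this holds because $J(S)$ has positive length, and in the regular case it follows from Lemma 7(iii). Thus $\kappa>0$, and the code is stationary for $(\kappa\log J,U)$. By (9), $q$ is $C^1$. ∎

## S4 Mean squared error is nondegenerate

We prove Proposition 2. For $d=1$, system (6) is one nonzero equation in two unknowns, so let $d\ge2$.

For $f=-\frac12\operatorname{tr}(BI^{-1})$, expanding $(\mathrm{Id}+bn^T)^{-1}$ gives
$$\sigma:=\sigma_f=F^{-T}BF^{-1},\qquad A_f(n)=-|n|^2\sigma-nn^T\sigma-\sigma nn^T.$$
Put $E=|n|^2$, $P=n\cdot\sigma n$ and $Q=n\cdot\sigma^{-1}n$. Direct calculation gives
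$$\det(-A_f)=\det\sigma\;E^{d-2}(4E^2-PQ),\qquad a(n)=\frac{2En-P\sigma^{-1}n}{4E^2-PQ}.$$
Choose $F$ so that $\sigma^{-1}=\operatorname{diag}(c_i)$ with $c_i=3^i$. The sums $c_i+c_j$, $i\le j$, are then distinct. Let $(\sigma_g,\mathbb D_g)$ solve (6).

**Coordinate planes.** Restrict $n$ to a coordinate plane, say the first. Then $a(n)$ lies in that plane and $A_f(n)$ is block diagonal. For the $2\times2$ blocks, (6) says
$$[A_g\mid\sigma_gn]=R(n)\,[A_f\mid\sigma n],\qquad R=A_gA_f^{-1}.$$
By Cramer's rule, $R$ times any $2\times2$ minor of $[A_f\mid\sigma n]$ is polynomial. Up to nonzero constants, two of these minors are
$$n_1\big(n_1^2+(2-\eta)n_2^2\big),\qquad n_2\big((2-1/\eta)n_1^2+n_2^2\big),\qquad\eta=c_1/c_2\ne1.$$
They are coprime, since $(2-\eta)(2-1/\eta)\ne1$. So $R$ is polynomial. It is homogeneous of degree zero, and hence constant.

Both $R\sigma$ and $RA_f(n)$ are symmetric. Hence $R(X\sigma+\sigma X)$ is symmetric for $X=nn^T$, and by linearity for every symmetric $X$. The map $X\mapsto X\sigma+\sigma X$ is onto the symmetric matrices, so $R$ is scalar. For the plane $(i,j)$, this scalar equals both $(\sigma_g)_{ii}/\sigma_{ii}$ and $(\sigma_g)_{jj}/\sigma_{jj}$. It is therefore the same for all planes. Subtracting this multiple of $f$, we may assume that $\sigma_g=0$ and that all these blocks of $A_g$ vanish.

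**The remaining components.** Equation (6) now reads $2E\,A_g(n)n=P\,A_g(n)\sigma^{-1}n$. The forms $E$ and $P$ are coprime, so $A_g(n)n=P\,Ln$ for a constant matrix $L$. Restricting to coordinate planes gives $L=0$. Thus
$$A_g(n)n=A_g(n)\sigma^{-1}n=0.$$
Write $\mathbb D_{mi,jl}=\mathbb D_g[e_m\odot e_i,e_j\odot e_l]$. For arbitrary indices, put $x=\mathbb D_{mi,jl}$, $y=\mathbb D_{mj,li}$ and $z=\mathbb D_{ml,ij}$. The coefficients of the two cubic identities give
$$x+y+z=0,\qquad c_ix+c_jy+c_lz=0.$$
Exchanging $m\leftrightarrow i$ and $j\leftrightarrow l$ fixes $x,y,z$, and gives $c_mx+c_ly+c_jz=0$. Adding the last two equations yields $(c_m+c_i-c_j-c_l)x=0$. So $x=0$ unless $\{m,i\}=\{j,l\}$.

In the remaining case take $j=m$ and $l=i$. Then $z=x$, while $y=0$ if $m\ne i$ and $y=x$ if $m=i$. So $x+y+z=0$ again gives $x=0$. Hence $\mathbb D_g=0$, and $f$ is nondegenerate.

Finally, degeneracy is the vanishing of all minors of order $N-1$ of (6). These minors are polynomials in $(\sigma_f,\mathbb D_f)$, and the example shows that they are not all zero. At any fixed $I$, the pair $(\sigma_f,\mathbb D_f)$ is an invertible linear image of $(Df,D^2f)$. ∎

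## S5 Smooth distributions and existence of codes

### S5.1 Proof of Proposition 4

Write $f_\gamma(I)=f_\gamma(\mathrm{Id})+\log J-\Psi_\gamma(I)$, where
$$\Psi_\gamma(I)=\frac1{2\gamma}\sum_i(\ell_i^{-\gamma}-1+\gamma\log\ell_i)\ge0.$$
For any code put $x(s)=J(s)p(\theta(s))/p(s)$. A change of variables gives $\mathbb E_px=1$. Also $\log J=\log x+C(\theta(s))-C(s)$. Therefore
$$\mathbb E_p[f_\gamma(I)-C(\theta)]=f_\gamma(\mathrm{Id})-M-\mathbb E_p\big[x-1-\log x+\Psi_\gamma(I)\big]. \tag{17}$$
The last integrand is nonnegative. Hence every feasible code has value at most $f_\gamma(\mathrm{Id})$, which the identity attains.

At the identity, $\sigma_{f_\gamma}=\mathrm{Id}$ and $A_{f_\gamma}(n)=-\gamma|n|^2\mathrm{Id}-(1+\gamma)nn^T$. This proves regularity. It also shows that different values of $\gamma$ give equal gradients but different Hessians, so the objectives are not affinely related. ∎

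### S5.2 Proof of Proposition 5

Use the given code to identify $\mathcal N$ with the torus, and write $\theta=\mathrm{id}+v$. Test $\mathcal Q$ on $v=\omega^{-1}\chi(s)\,b\cos(\omega n\cdot s)$ with a cutoff $\chi$, and let $\omega\to\infty$. This shows that $f$ is regular along the given code.

Let $\mathcal Y=\{\operatorname{div}E+h:E,h\in C^\alpha\}$, with the quotient norm. The difference of the two sides of (2) is a $C^1$ map of $(\varepsilon,\lambda,v)\in\mathbb R^2\times C^{1,\alpha}$ into $\mathcal Y$, near $(0,\lambda_0,0)$. Its derivative in $v$ at that point is an elliptic operator with smooth coefficients, whose bilinear form is $-\mathcal Q$. By the Lax–Milgram and Schauder theorems, this operator is an isomorphism $C^{1,\alpha}\to\mathcal Y$. The implicit function theorem gives stationary codes $\mathrm{id}+v(\varepsilon,\lambda)$.

At the base point, $\dot v=\partial_\lambda v$ satisfies $\mathcal Q(\dot v,w)=\mathbb E_{p_0}[\nabla C\cdot w]$ for all $w$. Since $C$ is nonconstant, $\dot v\ne0$, and so
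$$\partial_\lambda\mathbb E_{p_0}[C(\theta)]=\mathcal Q(\dot v,\dot v)<0.$$
We can therefore choose $\lambda(\varepsilon)>0$ so that the cost is exactly $M$.

The coefficients of the second variation depend continuously, in the supremum norm, on $(p,\lambda,\theta,D\theta)$. For small $\varepsilon$, the Lagrangian is therefore strictly concave on a $C^1$ neighborhood of the new code, and regularity persists. The new code is a strict local maximizer of the Lagrangian and uses the full budget. Hence it is a strict local maximizer of (1).

For the models of Proposition 4, expanding (17) gives
$$\mathcal Q(v,v)=-\mathbb E_{p_0}\Big[\big(\operatorname{div}v+v\cdot\nabla\log p_0\big)^2+2\gamma\,|\operatorname{sym}Dv|^2\Big].$$
On the torus, $\int|\operatorname{sym}Dv|^2\ge\frac12\int|Dv|^2$. So the second term controls $v-\bar v$ in $H^1$, where $\bar v$ is the mean of $v$. The first term then controls $\bar v$, because $\bar v\cdot\nabla p_0\not\equiv0$ whenever $\bar v\ne0$. This is the required bound on $\mathcal Q$. ∎
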